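# Global bias observers with linear time invariant error exist exactly on the connected matrix Lie groups of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a kinematic system on a connected matrix Lie group whose state is measured and whose velocity measurement has a constant bias $b$ with no known bound. We ask for a smooth finite dimensional observer whose error, in coordinates that do not depend on $b$, obeys a stable linear time invariant equation. The equation may depend on $b$ but not on the motion. We show that such an observer exists if and only if the group has polynomial growth.

We also determine how fast linear observers can be. On a non-contractible group, the worst-case rate of any globally convergent observer that is linear in its state, or is a finite cascade of such systems, is $O(\|b\|^{-2})$ when its output map is continuous. We attain this order on every connected matrix Lie group, with no bound on the state or the velocity.

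**Keywords:** Continuous time observer, Lie groups, velocity bias, polynomial growth

## 1 Introduction

When the error of an observer obeys a linear time invariant (LTI) equation, a single matrix describes its behaviour along all motions of the plant. For systems on Lie groups, a bias in the measured velocity usually destroys this property, and the convergence guarantees then depend on the motion.

Without bias, the authors in [4] obtain autonomous nonlinear error dynamics, and the authors in [6] obtain linear error dynamics locally. With bias, the authors in [3, Theorem 4.1] show that the right invariant error of an observer on the group can be autonomous only if the group is abelian. The direct filter in [5] uses another error on SO(3), which is autonomous but nonlinear and only almost globally stable.

Global results are obtained in the ambient Euclidean space, as in [7] for SO(3). The author in [2] treats all matrix groups with known bounds on the velocity and the bias. The authors in [1] need no knowledge of bounds, but they assume that the velocity, the state and its inverse are bounded, and they leave unbounded velocities open. Their error system is linear time varying, and they offer constant gains as a cheaper alternative to a Riccati equation. The recent Kalman-type design in [8] also uses a time varying embedding, and is semi-global when a bias is present.

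We ask whether the linear error system of [1] can be made time invariant while still using no bounds, and what its linearity costs in speed. For connected matrix Lie groups and the observers defined in Section 2, the answers are as follows.

- An observer with stable LTI error for all biases exists if and only if the group has polynomial growth (Theorems 1 and 2). Thus it exists on SO(3) and SE(3), but not on SL(3) or the similarity group, however many states are used.
- On a non-contractible group, no linear observer or finite cascade of linear systems has a worst-case rate of better order than $\|b\|^{-2}$ (Theorem 3). An LTI observer with a rate uniform in $b$ exists exactly on the contractible groups of polynomial growth (Theorem 4).
- On every group, a linear observer with time varying error attains the order $\|b\|^{-2}$ along all motions (Theorem 5). This also answers the question left open in [1].

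To our knowledge, the classification and the rate bound are new. The rate bound is reminiscent of the quadratic pull-in time of a second order phase locked loop [9], but it holds for a whole class of observers of arbitrary dimension.

## 2 Preliminaries

We use the Euclidean inner product $\langle X,Y\rangle=\operatorname{trace}(X^TY)$ and its norm. The orthogonal projection onto a subspace $Y$ is $\pi_Y$. Zero counts as an imaginary number.

Let $G\subset \mathrm{GL}(n,\mathbb R)$ be a connected matrix Lie group with Lie algebra $\mathfrak g$. Consider

$$\dot g=g\xi,\qquad \xi_m=\xi+b,\qquad \dot b=0. \tag{1}$$

As in [1], we measure $\xi_m$ and $Fg$, where $F$ is constant and invertible. We take $F$ to be known, so $g$ is available. A *trajectory* is a solution of (1) with any $b\in\mathfrak g$ and any continuous $\xi:[0,\infty)\to\mathfrak g$. We write $D_\eta$ for the derivative along the vector field $g\mapsto g\eta$, so that $[D_\eta,D_{\eta'}]=D_{[\eta,\eta']}$.

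An *observer* is a system

$$\dot z=f(z,g,\xi_m),\qquad \bar b=h(z,g),\qquad z\in\mathbb R^N, \tag{2}$$

with $f$ smooth and $h$ continuous, both defined everywhere. It is *linear* if $f$ is affine in $z$. It is a *cascade* if $z=(z_1,\dots,z_m)$ and

$$\dot z_i=M_iz_i+c_i,$$

where $M_i$ and $c_i$ are smooth functions of $(z_1,\dots,z_{i-1},g,\xi_m)$. The observers in [1, 2] are linear. Linear filters followed by a gradient update, as in [10], form a cascade.

**Definition 1.** The observer (2) is an *LTI observer* if there are

- a smooth map $\Psi:\mathbb R^N\times G\to\mathbb R^N$ such that each $\Psi(\cdot,g)$ is a diffeomorphism, and
- for every $b\in\mathfrak g$, a vector $w_b$ and a Hurwitz matrix $H_b$,

such that the error $E=\Psi(z,g)-w_b$ satisfies

$$\dot E=H_bE \tag{3}$$

along every trajectory with bias $b$ and from every initial state, and $h(z,g)=b$ whenever $E=0$. Its *rate* is $\mu(b)=-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}H_b\}$.

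The definition assumes neither linearity nor symmetry of $f$ and $\Psi$.

The group $G$ has *polynomial growth* if the Haar measure of the $j$-th power of a compact neighbourhood of $I$ is bounded by a polynomial in $j$. We use four standard facts.

**(F1)** $G$ has polynomial growth if and only if $\operatorname{ad}_\eta$ has imaginary spectrum on $\mathfrak g$ for every $\eta\in\mathfrak g$ [11, 12].

**(F2)** If $G$ is contractible, it has no nontrivial compact subgroup. Otherwise it contains a circle, so $\exp\omega=I$ for some nonzero $\omega\in\mathfrak g$. This follows from the Cartan–Iwasawa–Malcev theorem [13].

**(F3)** A connected semisimple Lie group in which every $\operatorname{ad}_\eta$ has imaginary spectrum is compact. This follows from the Cartan decomposition and Weyl's theorem [13].

**(F4)** A real matrix Lie algebra that acts irreducibly is the direct sum of a semisimple ideal and a centre whose elements are diagonalizable over $\mathbb C$ [14, Chapter III].

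## 3 Proposed Observer

We first choose a suitable matrix realization of the group. The last step of the proof is the familiar structure of distal linear groups [15].

**Lemma 1.** *If $G$ has polynomial growth, it has a faithful smooth representation $\rho$ such that the matrices $d\rho(\eta)$, $\eta\in\mathfrak g$, are simultaneously block upper triangular with skew-symmetric diagonal blocks.*

*Proof.* Write $\mathbb R^n=\bigoplus_jV_j$ with each $V_j$ invariant under $G$ and indecomposable. For $\eta\in\mathfrak g$, let $\eta_h$ act as $\operatorname{Re}\lambda$ on the generalized $\lambda$-eigenspace of $\eta$. This matrix is real, is diagonalizable over $\mathbb R$, and is a polynomial in $\eta$.

On the maps from the generalized $\lambda'$-eigenspace to the generalized $\lambda$-eigenspace, $\operatorname{ad}_\eta$ has the single eigenvalue $\lambda-\lambda'$, and $\operatorname{ad}_{\eta_h}$ acts as $\operatorname{Re}(\lambda-\lambda')$. By (F1), $\eta_h$ therefore commutes with $\mathfrak g$, and hence with $G$. By indecomposability, it is a scalar on each $V_j$. Thus all eigenvalues of $\eta|_{V_j}$ have real part $\operatorname{trace}(\eta|_{V_j})/\dim V_j$.

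Put $\chi_j(g)=\log\det(g|_{V_j})/\dim V_j$ and

$$\rho(g)=\bigoplus_j\left(e^{-\chi_j(g)}g|_{V_j}\oplus\begin{bmatrix}1&\chi_j(g)\\0&1\end{bmatrix}\right).$$

This representation is faithful, and every $d\rho(\eta)$ has imaginary spectrum.

Take a composition series of $\rho$, and apply (F4) to the image of $\mathfrak g$ on each irreducible quotient. Eigenvalues of $\operatorname{ad}_X$ are differences of eigenvalues of $X$, so the semisimple ideal generates a compact group by (F3). The centre is simultaneously diagonalizable with imaginary eigenvalues, so it generates a bounded group. Hence $G$ acts on each quotient through a bounded group, which preserves an inner product. Orthonormal bases of the quotients give the required form. ∎

Whenever $G$ has polynomial growth, we set $A=\rho(g)$ and identify $\eta$ with $d\rho(\eta)$, so that $\dot A=A\xi$. If $\mathfrak g$ already has the form in Lemma 1, we may simply take $A=Fg$.

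Let there be $r$ diagonal blocks, and let $X_i$ denote the $i$-th block row of a matrix $X$. Put

$$\mathfrak g_i=\{\eta\in\mathfrak g:\eta_j=0\text{ for all }j>i\},\qquad 0\le i\le r,$$

and choose subspaces $\mathfrak m_i$ with $\mathfrak g_i=\mathfrak g_{i-1}\oplus\mathfrak m_i$. The map $\sigma_i:\eta\mapsto\eta_i$ is a bijection from $\mathfrak m_i$ onto a space $Y_i$ of block rows. Define

$$\Pi(X)=\sum_{i=1}^r\sigma_i^{-1}\pi_{Y_i}(X_i)\in\mathfrak g .$$

We propose the linear observer

$$\begin{aligned}\dot{\bar A}&=A\xi_mA^{-1}\bar A-A\bar b+k_1(A-\bar A),\\ \dot{\bar b}&=-k_2\,\Pi(I-A^{-1}\bar A).\end{aligned} \tag{4}$$

Its first term is adapted from the direct filter in [5]. The error $I-A^{-1}\bar A$ appears in [2, Theorem II.15], where its dynamics depend on the velocity.

**Theorem 1.** *Let $G$ have polynomial growth. For all $k_1,k_2>0$, system (4) is an LTI observer with error terms $W=I-A^{-1}\bar A$ and $e=b-\bar b$. Its rate satisfies*

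$$\mu(b)\ge\frac{k_1k_2}{k_2+\big(k_1+\sqrt{k_2}+\nu(b)\big)^2}, \tag{5}$$

*where $\nu(b)$ is the spectral radius of $d\rho(b)$.*

*Proof.* We have

$$\frac{d}{dt}(A^{-1}\bar A)=(\xi_m-\xi)A^{-1}\bar A-\bar b+k_1W=b(I-W)-\bar b+k_1W.$$

Hence the error system is

$$\dot W=(b-k_1I)W-e,\qquad \dot e=k_2\Pi(W). \tag{6}$$

This has the form (3), with $\Psi=(I-A^{-1}\bar A,-\bar b)$ and $w_b=(0,-b)$.

Write $e=\sum_ie^i$ with $e^i\in\mathfrak m_i$, and put $y_i=\sigma_ie^i$. Let $S_i$ be the $i$-th diagonal block of $b$. Since $b$ is block upper triangular and $(e^j)_i=0$ for $j<i$,

$$\dot W_i=(S_i-k_1I)W_i-y_i+(\text{terms in }W_j,y_j,\ j>i),\qquad \dot y_i=k_2\pi_{Y_i}(W_i).$$

This system is block triangular. Every eigenvalue $\lambda$ of (6) therefore satisfies

$$\lambda x=(S_i-k_1I)x-y,\qquad \lambda y=k_2\pi_{Y_i}(x) \tag{7}$$

for some $i$ and some nonzero complex pair $(x,y)$, with $y$ in the complexification of $Y_i$. The first equation shows that $x\ne0$. Since $S_i$ is skew-symmetric,

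$$\operatorname{Re}\lambda\,\big(k_2\|x\|^2+\|y\|^2\big)=-k_1k_2\|x\|^2. \tag{8}$$

If $|\lambda|\ge\sqrt{k_2}$, the second equation in (7) gives $\|y\|\le\sqrt{k_2}\|x\|$. Otherwise the first gives $\|y\|\le(k_1+\sqrt{k_2}+\nu(b))\|x\|$, because the operator norm of $S_i$ is its spectral radius. In both cases (8) gives (5). ∎

The proof uses no bound on $g$ or $\xi$. Since $A-\bar A=AW$, the additive error used in [1] also decays exponentially whenever $A$ is bounded.

**Theorem 2.** *If $G$ admits an LTI observer, then $G$ has polynomial growth. Moreover, every LTI observer becomes linear after a fixed change of its state coordinates.*

*Proof.* The initial values of $z$, $g$ and $u=\xi_m$ are arbitrary. Hence (3) gives the identity

$$\partial_z\Psi\,f(z,g,u)+D_{u-b}\Psi=H_b(\Psi-w_b) \tag{9}$$

for all $z,g,u,b$. Subtract the same identity with $b=0$. For the column vector $\tilde\Psi=(\Psi,1)$, we get

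$$D_b\tilde\Psi=-\alpha(b)\tilde\Psi,\qquad \alpha(b)=\begin{bmatrix}H_b-H_0&H_0w_0-H_bw_b\\0&0\end{bmatrix}. \tag{10}$$

The values of $\tilde\Psi$ span $\mathbb R^{N+1}$, so $\alpha$ is linear in $b$. Also $D_aD_b\tilde\Psi=\alpha(b)\alpha(a)\tilde\Psi$, so $[D_a,D_b]=D_{[a,b]}$ gives

$$\alpha([a,b])=[\alpha(a),\alpha(b)].$$

If $\alpha(b)=0$, then $H_b=H_0$, and $w_b=w_0$ because $H_0$ is invertible. At a point where $\Psi=w_0$, we then have $b=h=0$. Thus $\alpha$ is a faithful representation of $\mathfrak g$.

By linearity, $H_{sb}=H_0+s(H_b-H_0)$, and this matrix is Hurwitz for every real $s$. Divide by $|s|$ and let $s\to\pm\infty$. Both $H_b-H_0$ and its negative have their spectra in the closed left half plane. Hence $\alpha(b)$ has imaginary spectrum.

Since $\alpha$ is faithful, the eigenvalues of $\operatorname{ad}_b$ are differences of eigenvalues of $\alpha(b)$. By (F1), $G$ has polynomial growth.

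For the last claim, use $\zeta=\Psi(z,I)$ as the state. Integrating (10) along a path from $I$ to $g$ shows that $\Psi(z,g)$ is an invertible affine function of $\zeta$ for each $g$. Identity (9) with $b=0$ then shows that $\dot\zeta$ is affine in $\zeta$. ∎

The proof uses (3) only at the initial instant. The obstruction therefore remains if one considers only trajectories satisfying the boundedness assumptions of [1].

It does rely on the bias having no known bound. On any group, take $A=Fg$ and $\Pi=\pi_{\mathfrak g}$ in (4). The computation leading to (8) then shows that (6) is stable for $\|b\|<k_1$.

The dependence of $H_b$ on $b$ cannot be avoided on a nonabelian group. If $H_b\equiv H_0$, the matrices $\alpha(b)$ commute, and so $\mathfrak g$ is abelian.

## 4 Rate of Convergence

The bound (5) decreases quadratically for large biases. We now show that no other linear design avoids this loss on a non-contractible group.

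Fix $\omega$ as in (F2). For $s\in\mathbb R$, consider the trajectory

$$g(t)=\exp(st\omega),\qquad \xi=s\omega,\qquad b=-s\omega,\qquad \xi_m=0. \tag{11}$$

Along it $g$, $g^{-1}$ and $\xi$ are bounded, as required in [1].

**Theorem 3.** *Let $G$ be non-contractible, and consider a cascade observer. Suppose that the following hold along (11) for all sufficiently large $|s|$.*

*(a) $\bar b(t)\to b$ from every initial state.*

*(b) There is $\mu_s>0$ such that any two solutions satisfy $\|z(t)-z'(t)\|=O(e^{-\mu_st})$. The implied constant may depend on $s$ and on the solutions.*

*Then there is a constant $C$ such that $\mu_s\le C/s^2$ for all sufficiently large $|s|$.*

*Proof.* Put $\varepsilon=1/s$ and $\theta=st$. The observer becomes

$$\frac{dz}{d\theta}=\varepsilon f(z,\exp(\theta\omega),0). \tag{12}$$

This equation has period one in $\theta$ and is defined also at $\varepsilon=0$. Its solutions exist for all $\theta$, since each stage is linear in its own state.

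Call $i\in\{0,\dots,m\}$ *regular* if the first $i$ stages of (12) have a family of solutions of period one that is smooth in $(\theta,\varepsilon)$ for $\varepsilon$ in a neighbourhood of $0$. The index $0$ is trivially regular.

The index $m$ is not regular. Along such a family, continuity of $h$ would bound $\bar b$ uniformly in $t$ and in large $|s|$, whereas (a) requires $\bar b\to-s\omega$. We may therefore choose $i$ such that $i-1$ is regular and $i$ is not.

Substitute the periodic family for the first $i-1$ stages into stage $i$. The map of this stage from $\theta=0$ to $\theta=1$ is affine, smooth in $\varepsilon$, and equal to the identity at $\varepsilon=0$. Using the matrix logarithm near $I$, we write it as

$$z_i\mapsto e^{\varepsilon K(\varepsilon)}z_i+\varepsilon q(\varepsilon),$$

with $K$ and $q$ real and smooth near $0$.

The matrix $(I-e^{\varepsilon K(\varepsilon)})/\varepsilon$ extends smoothly to $\varepsilon=0$, with value $-K(0)$. If $K(0)$ were invertible, the map above would have a fixed point depending smoothly on $\varepsilon$, and $i$ would be regular. Hence $0$ is an eigenvalue of $K(0)$.

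Take two solutions whose first $i-1$ stages follow the periodic family, and whose $i$-th stages initially differ by an arbitrary vector $v$. At the times $t=j|\varepsilon|$, $j\in\mathbb N$, their $i$-th stages differ by $e^{tK(\varepsilon)}v$. This holds for both signs of $\varepsilon$, because $t=\varepsilon\theta$. By (b),

$$\operatorname{Re}\lambda\le-\mu_{1/\varepsilon}\qquad\text{for all }\lambda\in\operatorname{spec}K(\varepsilon). \tag{13}$$

Choose a circle centred at $0$ with all nonzero eigenvalues of $K(0)$ strictly outside it. For small $\varepsilon$, the sum of the eigenvalues of $K(\varepsilon)$ inside this circle is

$$\tau(\varepsilon)=\frac1{2\pi \mathrm i}\oint\lambda\,\operatorname{trace}\big((\lambda I-K(\varepsilon))^{-1}\big)\,d\lambda .$$

This function is smooth and real, and $\tau(0)=0$. The sum is nonempty, so (13) gives $\tau(\varepsilon)\le-\mu_{1/\varepsilon}<0$ on both sides of $0$. Consequently $\tau'(0)=0$, and

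$$\mu_{1/\varepsilon}\le-\tau(\varepsilon)\le C\varepsilon^2. \qquad ∎$$

As in [1], the rate here is that of the whole observer state. Theorem 3 applies to the observer in [1] for every choice of gains. It also allows gains that depend smoothly on $g$, $\xi_m$ and earlier stages. It does not cover gains generated by a Riccati equation.

**Theorem 4.** *Let $G$ have polynomial growth.*

*(i) If $G$ is not contractible, every LTI observer satisfies $\inf_{\|b\|\le R}\mu(b)=O(R^{-2})$ as $R\to\infty$. Observer (4) attains this order.*

*(ii) If $G$ is contractible, then for every $k>0$ there is a linear LTI observer with $\mu(b)=k$ for all $b$.*

*Proof.* (i) By Theorem 2, we may assume that the observer is linear and that $\Psi$ is affine in its state. Along (11), $g$ stays in a compact set. Hence (3) implies (a), and it implies (b) with $\mu_s=\mu(-s\omega)/2$. Apply Theorem 3 and the bound (5).

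(ii) By (F1) and (F3), a Levi subgroup of $G$ is compact, so it is trivial by (F2). Thus $\mathfrak g$ is solvable.

Let $[\eta]$ be the class of $\eta$ in $\mathfrak a=\mathfrak g/[\mathfrak g,\mathfrak g]$. Since $G$ is simply connected, $\eta\mapsto[\eta]$ is the differential of a homomorphism $\gamma:G\to\mathfrak a$. In the realization of Lemma 1, Lie's theorem shows that the eigenvalues of $b$ are linear functions of $[b]$. Hence $\det(kI-b)=Q([b])$ for a real polynomial $Q$. Define

$$\dot Z=A\xi_mA^{-1}Z+A-kZ,\qquad \dot y=[\xi_m]-k(y-\gamma(g)).$$

The coordinates $X=A^{-1}Z$ and $v=k(y-\gamma(g))$ satisfy

$$\dot X=(b-kI)X+I,\qquad \dot v=-k(v-[b]). \tag{14}$$

All eigenvalues of this system have real part $-k$, and its equilibrium is $X=(kI-b)^{-1}$, $v=[b]$. Take the polynomial output

$$\bar b=\pi_{\mathfrak g}\big(kI-Q(v)\operatorname{adj}X\big),$$

where $\operatorname{adj}$ is the adjugate. At the equilibrium, $\operatorname{adj}X=(kI-b)/Q([b])$, so $\bar b=b$. ∎

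The first equation in (14) has rate $k$ on SO(3) as well, but the output $kI-X^{-1}$ is not defined at every state. Theorem 3 shows that no output continuous on the whole state space can replace it.

We finally attain the order $\|b\|^{-2}$ on every group by allowing a time varying error system. For a smooth map $\phi$ from $G$ to a Euclidean space, define $J(g)\eta=D_\eta\phi(g)$. We need constants $0<\ell\le L$ such that

$$\ell\|\eta\|\le\|J(g)\eta\|\le L\|\eta\|,\qquad \|D_\eta J(g)\|\le L\|\eta\|\qquad(\eta\in\mathfrak g). \tag{15}$$

The next lemma uses a standard colouring argument, as in [16].

**Lemma 2.** *On every $G$ there is a map $\phi$ satisfying (15) for all $g\in G$.*

*Proof.* Fix a left invariant Riemannian metric. Its closed balls are compact. Take a maximal set $\{g_a\}$ of points at mutual distance at least $1$. The open unit balls about these points cover $G$.

The open balls of radius $1/2$ about them are disjoint and have equal volume. So the number of points of the set within distance $5$ of any one of them is uniformly bounded. A greedy colouring with finitely many colours makes points of the same colour more than $5$ apart.

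Let $\psi(g)=\kappa(g)g$, where $\kappa$ is smooth, equals $1$ on the unit ball about $I$, and is supported in the ball of radius $2$. For each colour, give $\phi$ the component $\sum_a\psi(g_a^{-1}g)$, summed over the points of that colour.

Locally at most one term of each sum is nonzero, and $D_\eta$ commutes with left translations. This gives the upper bounds. Every $g$ lies in the open unit ball about some $g_a$, and then one component of $J(g)\eta$ is $g_a^{-1}g\eta$. Compactness of the closed unit ball gives the lower bound. ∎

Write $J=UP$, where $P=(J^TJ)^{1/2}$ and $U^TU=I$. Put $U_\eta=D_\eta U$ and

$$S(g,\eta)=U_\eta U^T-UU_\eta^T-UU^TU_\eta U^T .$$

Since $U^TU_\eta$ is skew-symmetric, $S$ is skew-symmetric and $U^TS(g,\eta)=-U_\eta^T$. Consider the linear observer

$$\begin{aligned}\dot{\bar\phi}&=J(\xi_m-\bar b)+\big(k_1I-S(g,\xi_m)\big)(\phi(g)-\bar\phi),\\ \dot{\bar b}&=-k_2J^T(\phi(g)-\bar\phi).\end{aligned} \tag{16}$$

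**Theorem 5.** *Let $\phi$ be an immersion and $k_1,k_2>0$. Put $x=\phi(g)-\bar\phi$, $e=b-\bar b$ and $V_0=k_2\|x\|^2+\|e\|^2$. Along every trajectory on which (15) holds,*

$$V_0(t)\le3\exp\!\Big(-\frac{ct}{1+\|b\|^2}\Big)V_0(0),$$

*where $c>0$ depends only on $k_1,k_2,\ell,L$ and the dimensions. With $\phi$ from Lemma 2, this covers all trajectories.*

*Proof.* The error system is

$$\dot x=(S(g,\xi_m)-k_1I)x-Je,\qquad \dot e=k_2J^Tx,$$

so $\dot V_0=-2k_1k_2\|x\|^2$. The velocity cancels in the derivative of $U^Tx$:

$$\frac d{dt}(U^Tx)=(U_\xi-U_{\xi_m})^Tx-k_1U^Tx-Pe=-(U_b+k_1U)^Tx-Pe .$$

The polar factor $U$ is a smooth function of $J$, which stays in a compact set of injective maps. Hence $\|U_b\|\le L'\|b\|$, with $L'$ depending only on $\ell$, $L$ and the dimensions. Young's inequality gives

$$\frac d{dt}\langle e,U^Tx\rangle\le B\|x\|^2-\frac\ell2\|e\|^2,\qquad B=k_2L+\frac{(k_1+L'\|b\|)^2}{2\ell}.$$

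We add a cross term to $V_0$, as in [2]. Put $\delta=k_1k_2/B$ and $V=V_0+\delta\langle e,U^Tx\rangle$. From $B\ge k_2\ell+k_1^2/(2\ell)$, we get $\delta\le\sqrt{k_2}$ and $\delta\ell\le k_1$. Therefore $V_0/2\le V\le3V_0/2$, and

$$\dot V\le-k_1k_2\|x\|^2-\frac{\delta\ell}2\|e\|^2\le-\frac{\delta\ell}2V_0\le-\frac{\delta\ell}3V .$$

The claim follows because $B$ is at most a constant multiple of $1+\|b\|^2$. ∎

For $\phi(g)=Fg$, system (16) is the observer of [1] with the single term $S$ added. Then (15) holds whenever $g$ and $g^{-1}$ are bounded, so the conclusion of [1] is obtained for arbitrary velocities. By Theorem 3, no cascade observer improves the exponent $2$ on a non-contractible group.

## 5 Example

Let $G=\mathrm{SE}(3)$, and write

$$b=\begin{bmatrix}\hat b_\Omega&b_v\\0&0\end{bmatrix},\qquad \hat xy=x\times y .$$

The Lie algebra already has the form in Lemma 1. Observer (4) thus applies with $A=Fg$ and $\Pi=\pi_{\mathfrak{se}(3)}$, and it has the same state space as the observer in [1]. Its error spectrum depends on the bias only through $b_\Omega$, and $\nu(b)=\|b_\Omega\|=:\nu$.

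The errors in which only the translation parts $w$ of $W$ and $e_v$ of $e$ are nonzero form an invariant subspace of (6). On it,

$$\dot w=(\hat b_\Omega-k_1I)w-e_v,\qquad \dot e_v=k_2w .$$

Hence the roots of $\lambda^2+(k_1-\mathrm i\nu)\lambda+k_2$ are eigenvalues. For large $\nu$, the smaller root is $-k_2/(k_1-\mathrm i\nu)+O(\nu^{-3})$. Together with (5), this gives

$$\mu(b)\sim\frac{k_1k_2}{\|b_\Omega\|^2}\qquad\text{as }\|b_\Omega\|\to\infty .$$

To compare with [1], take $F=I$ and let the body spin at the origin with constant angular velocity $\Omega$. Then $g$ is orthogonal. In the variable $g^{-1}(A-\bar A)$, the error system of [1] is exactly (6) with the coefficient $b$ replaced by $-\xi$.

Let $k_1=k_2=1$, $b_\Omega=0$ and $\|\Omega\|=10$. The observer in [1] has rate below $0.01$, while (4) has rate $1/2$, along this and every other motion. For a body at rest with $\|b_\Omega\|=10$, the two rates are exchanged. Observer (4) thus moves the slowdown from the velocity to the bias. Theorem 3 shows that no linear observer avoids it when both can be large.

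The table applies the results to some common groups. The groups in the second row have the form in Lemma 1. Those in the third row have an $\operatorname{ad}_\eta$ with a nonzero real eigenvalue.

| Group | LTI observer | Best worst-case rate of linear observers |
|---|---|---|
| $\mathbb R^d$, Heisenberg group | exists | any prescribed constant |
| SO(3), SE(3), $\mathrm{SE}_2(3)$, Galilei group | exists | order $\lVert b\rVert^{-2}$ |
| SL(3), Sim(3) | does not exist | order $\lVert b\rVert^{-2}$ |

## 6 Conclusion

For a measured state and a constant bias with no known bound, polynomial growth decides whether a connected matrix Lie group admits an LTI observer in the sense of Definition 1. A circle subgroup limits the rate of every cascade observer to the order $\|b\|^{-2}$, and this order is attained without bounds on the motion. Partial state measurements and measurement noise are not treated here and remain topics for future work.
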